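# Soft Policy Iteration in Markov Games with Decoupled Dynamics: A Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the sample complexity theorem of Zhang, Zhang, Konda, Ferguson, Marden and Li [1] for multi-agent soft policy iteration (MA-SPI) in Markov potential games with decoupled dynamics. We view one update as an average over random sets of agent–stage pairs that switch to greedy play. A counting inequality reduces the analysis to single switches, and one telescoping identity compares single switches with the Nash gap. The proof needs no Lipschitz estimates and never introduces the true Q-functions. The algorithm, assumptions, stepsize and number of iterations are unchanged, and the required sample sizes are smaller.

## I. INTRODUCTION

In robot teams, sensor networks and vehicle fleets, each agent typically controls its own state, while its reward depends on the whole group. Markov games with decoupled dynamics model such systems. A basic question is how much data the agents need to reach a Nash equilibrium (NE) when they all learn at once.

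For finite-horizon Markov potential games, [1, Theorem 2] answers this question with MA-SPI. The main difficulty is that each agent's update changes the problem faced by the others. The proof in [1] controls this effect by Lipschitz bounds for product measures, state distributions, Q-functions and averaged Q-functions. It then propagates the estimation errors through a Bellman equation. In total it uses twelve lemmas, four of them proved by induction.

Several related works analyze simultaneous updates. Ding et al. [2] split the change in potential into unilateral and pairwise terms. Dong et al. [3] analyze a Frank–Wolfe method through smoothness of the potential, and Etesami [4] analyzes natural policy gradient through sensitivity bounds for occupancies and values. These results concern other algorithms. The closest follow-up, by Jordan and Kamgarpour [5], carries the method of [1] over to partially observable games. We are not aware of an earlier simplification of the proof in [1].

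**Our Contributions:** We prove [1, Theorem 2], including its constants, from three short lemmas and Hoeffding's inequality. Two changes account for most of the simplification. First, we handle simultaneous updates by counting how many agent–stage pairs switch, which replaces all four Lipschitz bounds. Second, we work directly with the Q-function that the algorithm computes. This removes the averaged Q-function, its Bellman equation and the propagation of errors.

The ingredients have precedents. The mixture update, and its reading as a sequence of coin flips, come from single-agent conservative policy iteration [6]; see also the coupling in [7]. Treating each agent–stage pair as a player resembles Selten's agent normal form [8], and averaging over a random subset is Owen's multilinear extension [9]. Our telescoping identity is a form of the extended value difference lemma [10], [11], and we prove it where it is used. From [1] we keep the overall plan of potential ascent and the use of maximal advantages to bound the Nash gap.

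## II. PROBLEM SETTING AND PRELIMINARIES

### A. Markov potential games with decoupled dynamics

There are $n$ agents and $H$ stages. Agent $i$ has finite state and action spaces $\mathcal S_i,\mathcal A_i$, initial distribution $\rho_i$ and transition kernels $P_{i,h}(s_i'|s_i,a_i)$. It follows a *local policy* $\pi_i=(\pi_{i,h}(a_i|s_i))_{h=1}^H$. All policies in this paper are local. A joint trajectory has probability

$$
\prod_{i=1}^n\Big(\rho_i(s_{i,1})\prod_{h=1}^{H}\pi_{i,h}(a_{i,h}|s_{i,h})\prod_{h=1}^{H-1}P_{i,h}(s_{i,h+1}|s_{i,h},a_{i,h})\Big),\tag{1}
$$

so the agents' trajectories are independent. The rewards $r_{i,h}(s,a)\in[0,1]$ depend on the joint state and action. We write $J_i(\pi):=\mathbb E^\pi\sum_h r_{i,h}(s_h,a_h)$, and $-i$ stands for the agents other than $i$.

**Definition 1 (Nash gap).** Let

$$
\text{NE-Gap}_i(\pi):=\max_{\sigma}J_i(\sigma,\pi_{-i})-J_i(\pi),\qquad \text{NE-Gap}(\pi):=\sum_i\text{NE-Gap}_i(\pi).
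$$

We call $\pi$ an $\epsilon$-NE when $\text{NE-Gap}(\pi)\le\epsilon$.

**Definition 2 (Markov potential game, as in [1]).** The game is a Markov potential game (MPG) if there are functions $\phi_h(s,a)$ such that, for all $i$ and $h$, the difference $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$.

Set $\Phi(\pi):=\mathbb E^\pi\sum_h\phi_h(s_h,a_h)$ and $\Delta:=\Phi_{\max}-\Phi_{\min}$. By independence, $J_i-\Phi$ does not depend on $\pi_i$. Hence

$$
\Phi(\sigma,\pi_{-i})-\Phi(\pi)=J_i(\sigma,\pi_{-i})-J_i(\pi)\in[-H,H].\tag{2}
$$

Changing one agent at a time gives $\Delta\le nH$.

**Assumption 1 (Sufficient exploration [1]).** There is $c\in(0,1]$ such that $\Pr^\pi(s_{i,h}=s_i)\ge c$ for all $\pi,i,h,s_i$.

### B. Other preliminaries

Let $S:=\max_i|\mathcal S_i|$ and $A:=\max_i|\mathcal A_i|$. The averaged reward is

$$
\bar r^\pi_{i,h}(s_i,a_i):=\mathbb E^{\pi_{-i}}\,r_{i,h}(s_i,s_{-i,h},a_i,a_{-i,h}).
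$$

By independence, every policy $\sigma$ of agent $i$ satisfies

$$
J_i(\sigma,\pi_{-i})=\mathbb E^\sigma\sum_h\bar r^\pi_{i,h}(s_{i,h},a_{i,h}).\tag{3}
$$

We use Hoeffding's inequality [12]: the average $\bar Z$ of $N$ i.i.d. variables in $[0,1]$ with mean $\theta$ satisfies $\Pr(|\bar Z-\theta|>x)\le2e^{-2Nx^2}$ for all $x>0$.

## III. LEARNING A NASH EQUILIBRIUM BY SOFT POLICY ITERATION

### A. The algorithm

**Algorithm 1 (MA-SPI [1]).** Start from any policy $\pi^{(1)}$.

1. **Pre-data collection.** Sample $T_K$ episodes with uniformly random actions. For $h<H$, let $\widehat P_{i,h}(\cdot|s_i,a_i)$ be the empirical law of $s_{i,h+1}$ over the episodes with $(s_{i,h},a_{i,h})=(s_i,a_i)$. If there are none, use the point mass at $s_i$.

Then repeat the following for $t=1,\dots,T_G$, for all agents $i$ and stages $h$.

2. **On-policy data collection.** Sample $T_J$ fresh episodes under $\pi=\pi^{(t)}$. Let $\widehat r_{i,h}(s_i,a_i)$ be the average of $r_{i,h}(s_i,s_{-i,h},a_i,a_{-i,h})$ over the episodes with $s_{i,h}=s_i$. If there are none, use $0$.

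3. **Evaluation.** With $\widehat V_{i,H+1}=0$ and the notation $(PV)(s,a):=\sum_{s'}P(s'|s,a)V(s')$, compute
$$
\widehat Q_{i,h}=\widehat r_{i,h}+\widehat P_{i,h}\widehat V_{i,h+1},\qquad \widehat V_{i,h}(s_i)=\sum_{a_i}\pi_{i,h}(a_i|s_i)\widehat Q_{i,h}(s_i,a_i).\tag{4}
$$

4. **Policy update.** Let the greedy rule $g_{i,h}(\cdot|s_i)$ be the point mass at a maximizer of $\widehat Q_{i,h}(s_i,\cdot)$. Set
$$
\pi^{(t+1)}_{i,h}=(1-\eta_t)\pi^{(t)}_{i,h}+\eta_t\,g_{i,h},\qquad \eta_t=(4n^2H^3t)^{-1/2}.
$$

Since $\widehat r\in[0,1]$ and $\widehat P$ is stochastic, all values of $\widehat Q$ and $\widehat V$ lie in $[0,H]$.

### B. Sample complexity

**Theorem 1.** *Consider an MPG satisfying Assumption 1. Let $0<\epsilon\le1$, $0<\delta<1$ and $B:=8nH^{3/2}/(c\epsilon)$. Suppose that*

$$
\begin{aligned}
T_G&\ge B^2\Big(\frac{\Delta+1}{2}+\ln B\Big)^2,\\
T_J&\ge\frac{256\,n^2H^4}{c^3\epsilon^2}\ln\Big(4\delta^{-1}HT_G\sum_i|\mathcal S_i||\mathcal A_i|\Big),\\
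T_K&\ge\frac{256\,n^2S^2AH^6}{c^3\epsilon^2}\ln\Big(4\delta^{-1}H\sum_i|\mathcal S_i|^2|\mathcal A_i|\Big).
\end{aligned}
$$

*Then, with probability at least $1-\delta$, the iterates of Algorithm 1 satisfy*

$$
\sum_{t=1}^{T_G}\frac{\text{NE-Gap}(\pi^{(t)})}{\sqrt t}\le\frac{\epsilon\sqrt{T_G}}2+\frac\epsilon2\sum_{t=1}^{T_G}\frac1{\sqrt t},\tag{5}
$$

*and therefore $\min_{t\le T_G}\text{NE-Gap}(\pi^{(t)})\le\epsilon$.*

**Remark 1 (Comparison with [1]).** The conclusion and the condition on $T_G$ are those of [1, Theorem 2]. The thresholds there for $T_J$ and $T_K$ exceed ours by factors of at least $8/c$ and $8A/c$, so Theorem 1 implies that result. The proof in [1] also uses the bound $\sum_{t\le T}t^{-1/2}\ge2\sqrt T$, which holds only up to a constant factor. Our argument reaches the stated constants without it.

The introduction of [1] quotes a total of

$$
\widetilde O\Big(\frac{n^4H^7}{c^6\epsilon^4}+\frac{n^2S^2A^2H^4}{c^2\epsilon^2}\Big)\tag{6}
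$$

episodes, where $\widetilde O$ suppresses logarithms and the dependence on $\Delta$. The second term is smaller than the $T_K$ required by [1, Theorem 2], which has $H^6/c^4$ in place of $H^4/c^2$. The following supplement shows that (6) is nevertheless true. It is not needed for Theorem 1.

**Proposition 1.** *Theorem 1 remains true if $256\,n^2S^2AH^6$ is replaced by $2048\,n^2SAH^5$ in the condition on $T_K$.*

The total $T_GT_J+T_K$ is then

$$
\widetilde O\Big(\frac{n^4H^7}{c^5\epsilon^4}+\frac{n^2SAH^5}{c^3\epsilon^2}\Big).
$$

The second term here is at most $n^3SAH^{11/2}/(c^4\epsilon^3)$, the geometric mean of the two terms in (6). Thus (6) follows.

## IV. PROOF OUTLINE FOR THEOREM 1

The proof has three steps, each consisting of one lemma. Complete proofs are in the Appendix.

**Step 1: reduction to single switches.** Fix policies $\pi$ and $g$. For $X\subseteq[n]\times[H]$, let $\pi^X$ be obtained from $\pi$ by replacing $\pi_{i,h}$ with $g_{i,h}$ for every $(i,h)\in X$. The gain from a single switch is

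$$
\gamma_{i,h}:=J_i(\pi^{\{(i,h)\}})-J_i(\pi).
$$

**Lemma 1.** *In an MPG, let $\eta\in[0,1]$ and $\pi^+_{i,h}=(1-\eta)\pi_{i,h}+\eta g_{i,h}$ for all $i,h$. Then*

$$
\Phi(\pi^+)-\Phi(\pi)\ge\eta\sum_{i,h}\gamma_{i,h}-2n^2H^3\eta^2.
$$

The update amounts to switching each pair $(i,h)$ independently with probability $\eta$. The last term pays for the event that two or more pairs switch.

**Step 2: single switches detect the Nash gap.**

**Lemma 2.** *Let Assumption 1 hold, and suppose that, in every entry,*

$$
|\widehat r_{i,h}-\bar r^\pi_{i,h}|\le\alpha,\qquad|\widehat P_{i,h}-P_{i,h}|\le\frac{\alpha}{HS}.\tag{7}
$$

*If $g$ is greedy for the functions $\widehat Q$ in (4), then*

$$
\sum_{i,h}\gamma_{i,h}\ge c\,\text{NE-Gap}(\pi)-8nH^2\alpha.
$$

This lemma is deterministic, so it applies even though $\pi^{(t)}$ depends on $\widehat P$.

**Step 3: accuracy of the estimates.** Both estimators average over a randomly selected set of episodes, so one bound covers both.

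**Lemma 3.** *Let $(I_k,Z_k)_{k=1}^T$ be i.i.d. in $\{0,1\}\times[0,1]$, with $\Pr(I_k=1)\ge p>0$ and $\mathbb E[Z_k\mid I_k=1]=\theta$. Let $\widehat\theta$ be the average of the $Z_k$ with $I_k=1$, or any value in $[0,1]$ if there are none. Then for $0<x\le1/2$,*

$$
\Pr(|\widehat\theta-\theta|>x)\le2e^{-Tpx^2}.
$$

Lemma 3 ensures (7) at every iteration with high probability. Lemmas 1 and 2 then bound the increase of $\Phi$ from below, and summing over $t$ gives (5).

## V. APPLICATION TO SMOOTH MARKOV GAMES

For completeness we recall how the Nash gap controls social welfare. This argument is that of [1, Theorem 1 and Remark 2], which builds on [13], [14]. It is already short, and we claim no simplification of it.

Let $W(\pi):=\mathbb E^\pi\sum_hv_h(s_h,a_h)$ be the welfare. Suppose that for some $\lambda>0$ and $\mu\ge0$, and for all $h$, $(s,a)$ and $(s^\star,a^\star)$,

$$
\sum_i\big(r_{i,h}(s,a)-r_{i,h}(s_i^\star,s_{-i},a_i^\star,a_{-i})\big)\le(1+\mu)v_h(s,a)-\lambda v_h(s^\star,a^\star).
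$$

Draw independent trajectories under a policy $\pi$ and under a welfare maximizer $\pi^\star$. By (1), taking agent $i$ from the second and the other agents from the first gives a trajectory of $(\pi_i^\star,\pi_{-i})$. Taking expectations and summing over $h$ yields

$$
(1+\mu)W(\pi)-\lambda W(\pi^\star)\ge\sum_i\big(J_i(\pi)-J_i(\pi_i^\star,\pi_{-i})\big)\ge-\text{NE-Gap}(\pi).
$$

At an NE this is the price of anarchy bound $\lambda/(1+\mu)$. The $\epsilon$-NE given by Theorem 1 has welfare at least $(\lambda W(\pi^\star)-\epsilon)/(1+\mu)$.

## VI. CONCLUSIONS AND FUTURE WORK

The sample complexity of MA-SPI follows from a counting inequality, a telescoping identity and Hoeffding's inequality. Lemma 1 uses only (2) and the fact that $\Phi$ is affine in each decision rule, so it may be useful for richer policy classes. Like [1], we rely on uniform exploration, and on a reward estimator that evaluates all of an agent's actions against the sampled behavior of the others. It would be useful to relax these requirements with an equally short argument.

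## APPENDIX

### A. Proof of Theorem 1

Set $\alpha:=c\epsilon/(16nH^2)$. We apply Lemma 3 to each estimated entry.

- **Rewards.** For $\widehat r_{i,h}(s_i,a_i)$ at iteration $t$, condition on all earlier data. Take $I=\mathbf 1\{s_{i,h}=s_i\}$ and $Z=r_{i,h}(s_i,s_{-i,h},a_i,a_{-i,h})$, with $p=c$ and $x=\alpha$. Since $Z$ is independent of $I$, we have $\theta=\bar r^{\pi^{(t)}}_{i,h}(s_i,a_i)$.
- **Transitions.** For $\widehat P_{i,h}(s_i'|s_i,a_i)$, take $I=\mathbf 1\{s_{i,h}=s_i,\,a_{i,h}=a_i\}$ and $Z=\mathbf 1\{s_{i,h+1}=s_i'\}$, with $p=c/A$ and $x=\alpha/(HS)$. Here $\theta=P_{i,h}(s_i'|s_i,a_i)$.

By a union bound, the probability that (7) fails at some iteration is at most

$$
2HT_G\sum_i|\mathcal S_i||\mathcal A_i|\,e^{-T_Jc\alpha^2}+2H\sum_i|\mathcal S_i|^2|\mathcal A_i|\,e^{-T_Kc\alpha^2/(AH^2S^2)}\le\frac\delta2+\frac\delta2.
$$

Suppose now that (7) holds throughout. We have $8nH^2\alpha=c\epsilon/2$ and $c\eta_t=4/(\epsilon B\sqrt t)$, so Lemmas 1 and 2 give

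$$
\Phi(\pi^{(t+1)})-\Phi(\pi^{(t)})\ge\frac{4}{\epsilon B\sqrt t}\Big(\text{NE-Gap}(\pi^{(t)})-\frac\epsilon2\Big)-\frac1{2t}.
$$

Sum over $t$, use $\sum_{t\le T_G}1/t\le1+\ln T_G$, and put $y:=\sqrt{T_G}/B$. This gives

$$
\sum_{t=1}^{T_G}\frac{\text{NE-Gap}(\pi^{(t)})-\epsilon/2}{\sqrt t}\le\frac{\epsilon B}4\Big(\Delta+\frac12+\ln B+\ln y\Big).\tag{8}
$$

By hypothesis, $y\ge y_0:=(\Delta+1)/2+\ln B$. Since $\Delta\le nH\le B/8$, we have $1/2\le y_0\le B/8+\ln B\le B$. The function $2y-\ln y$ increases on $[1/2,\infty)$, so

$$
2y-\ln y\ge2y_0-\ln y_0\ge\Delta+1+\ln B.
$$

The right side of (8) is therefore at most $\epsilon By/2=\epsilon\sqrt{T_G}/2$, which proves (5). The bound on the minimum follows because $\sqrt{T_G}\le\sum_{t\le T_G}t^{-1/2}$. ∎

### B. Proof of Lemma 1

Let $X$ contain each pair $(i,h)$ independently with probability $\eta$. Each rule $\pi_{i,h}$ occurs exactly once in the product (1), so $\Phi(\pi^+)=\mathbb E\,\Phi(\pi^X)$. We claim that for every $X$,

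$$
\Phi(\pi^X)-\Phi(\pi)-\sum_{(i,h)\in X}\gamma_{i,h}\ \ge\ -2H|X|(|X|-1).
$$

If $|X|\le1$, both sides vanish by (2). If $|X|\ge2$, make the switches one at a time. By (2), each changes $\Phi$ by at most $H$, and each $\gamma_{i,h}$ is at most $H$. The left side is thus at least $-2H|X|$, which proves the claim.

Now take expectations, using $\mathbb E[|X|(|X|-1)]=nH(nH-1)\eta^2$. ∎

### C. Proof of Lemma 2

Fix an agent $i$ and drop that index from its local quantities. Define

$$
U_h(s,a):=\widehat Q_h(s,a)-\widehat V_h(s),\qquad m_h:=\max_{s,a}U_h(s,a),\qquad e_h:=\bar r^\pi_h+P_h\widehat V_{h+1}-\widehat Q_h.
$$

By (4), $U_h(s,\cdot)$ has mean zero under $\pi_h(\cdot|s)$ for every $s$. Also $e_h=(\bar r^\pi_h-\widehat r_h)+(P_h-\widehat P_h)\widehat V_{h+1}$, so $|e_h|\le2\alpha$ by (7).

Substitute $\bar r^\pi_h=U_h+e_h+(\widehat V_h-P_h\widehat V_{h+1})$ into (3). The terms in parentheses telescope in expectation, so for every policy $\sigma$ of agent $i$,

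$$
J_i(\sigma,\pi_{-i})=\mathbb E_{s\sim\rho}\widehat V_1(s)+\mathbb E^\sigma\sum_h(U_h+e_h)(s_h,a_h).\tag{9}
$$

Subtract the case $\sigma=\pi_i$, in which the terms $U_h$ have mean zero:

$$
\Big|J_i(\sigma,\pi_{-i})-J_i(\pi)-\mathbb E^\sigma\sum_hU_h(s_h,a_h)\Big|\le4H\alpha.\tag{10}
$$

We apply (10) twice. If $\sigma$ is a best response, the expectation is at most $\sum_hm_h$. If $\sigma$ switches to $g_h$ at stage $h$ only, all other stages contribute zero, and the expectation equals $\mathbb E^\sigma\max_aU_h(s_h,a)$. This is at least $c\,m_h$, because $\max_aU_h(s,a)\ge0$ for every $s$ and each state has probability at least $c$. Hence

$$
\text{NE-Gap}_i(\pi)\le\sum_hm_h+4H\alpha,\qquad\gamma_{i,h}\ge c\,m_h-4H\alpha.\tag{11}
$$

Together these give $\sum_h\gamma_{i,h}\ge c\,\text{NE-Gap}_i(\pi)-8H^2\alpha$. Sum over $i$. ∎

### D. Proof of Lemma 3

Condition on $(I_k)_{k\le T}$ and let $N:=\sum_kI_k$. The selected $Z_k$ are i.i.d. with mean $\theta$, so the conditional probability is at most $2e^{-2Nx^2}$. This bound is trivially valid when $N=0$. Finally,

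$$
\mathbb E\,e^{-2Nx^2}\le\big(1-p(1-e^{-2x^2})\big)^T\le e^{-Tpx^2},
$$

since $1-e^{-u}\ge u/2$ for $u\in[0,1]$. ∎

This completes the proof of Theorem 1.

### E. Proof of Proposition 1

Keep $\alpha$ and the reward estimates from Appendix A. The transition estimates entered the proof only through (11), so it suffices to recover (11) at an additional failure probability of at most $\delta/2$. Put $x:=\alpha/(2\sqrt{HS})$.

*Concentration.* The relative entropy form of Hoeffding's inequality [12, Theorem 1] bounds both $\Pr(\bar Z\ge q)$ for $q\ge\theta$ and $\Pr(\bar Z\le q)$ for $q\le\theta$ by $e^{-N\,\mathrm{kl}(q,\theta)}$. Here $\mathrm{kl}$ is the binary relative entropy. From $-\ln u\ge2(1-\sqrt u)$ we get

$$
\mathrm{kl}(q,\theta)\ge2-2\sqrt{q\theta}-2\sqrt{(1-q)(1-\theta)}\ge(\sqrt q-\sqrt\theta)^2.
$$

Hence $\Pr(|\sqrt{\bar Z}-\sqrt\theta|>x)\le2e^{-Nx^2}$, a bound that goes back to Okamoto [15]. Averaging over $N$ as in Appendix D gives a failure probability of at most $2e^{-T_Kcx^2/(2A)}$ per entry. With the new $T_K$, a union bound shows that, with probability at least $1-\delta/2$, every entry satisfies $|\widehat P^{1/2}-P^{1/2}|\le x$.

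*Trajectory laws.* On this event, every row of the kernels satisfies

$$
\sum_{s'}(P\widehat P)^{1/2}=1-\frac12\sum_{s'}\big(P^{1/2}-\widehat P^{1/2}\big)^2\ge1-\frac{Sx^2}2,
$$

where products and roots are entrywise. Let $\nu$ and $\widehat\nu$ be the laws of agent $i$'s trajectory under any policy $\sigma$, with kernels $P$ and $\widehat P$ respectively. Summing out the stages from last to first gives

$$
\beta:=\sum(\nu\widehat\nu)^{1/2}\ge(1-Sx^2/2)^H\ge1-HSx^2/2.
$$

By Cauchy–Schwarz, the total variation distance satisfies

$$
\tfrac12\|\nu-\widehat\nu\|_1\le\sqrt{2-2\beta}\le x\sqrt{HS}=\alpha/2.
$$

*Recovering (11).* Write $\widehat{\mathbb E}^\sigma$ for expectation under $\widehat\nu$. By (3), the reward accuracy and the last display, $\widehat{\mathbb E}^\sigma\sum_h\widehat r_h$ is within $3H\alpha/2$ of $J_i(\sigma,\pi_{-i})$. In the estimated model, the telescoping in (9) has no residual:

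$$
\widehat{\mathbb E}^\sigma\sum_h\widehat r_h=\mathbb E_{s\sim\rho}\widehat V_1(s)+\widehat{\mathbb E}^\sigma\sum_hU_h.
$$

So (10) holds with $\widehat{\mathbb E}^\sigma$ in place of $\mathbb E^\sigma$ and with $3H\alpha$ on the right. Under $\widehat\nu$, each state has probability at least $c-\alpha/2$ at each stage. The same two choices of $\sigma$ now give

$$
\text{NE-Gap}_i(\pi)\le\sum_hm_h+3H\alpha,\qquad\gamma_{i,h}\ge(c-\alpha/2)\,m_h-3H\alpha.
$$

Since $m_h\le H$, these imply (11). ∎
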